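# A short proof of the convergence rates of a semiparametric density estimator for elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liebscher (2005) estimated an elliptical density by applying a univariate kernel estimator to transformed Mahalanobis distances computed from estimated parameters. His main theorem gives the univariate rate of uniform strong convergence on compact sets avoiding the centre, and a slower rate on arbitrary compact sets. We give a short elementary proof of this theorem and of the accompanying central limit theorem. As in the original, the dimension $d\ge2$ is fixed, the generator and the transformation are smooth, and the parameter estimators converge at the iterated-logarithm rate. The proof uses no expansion in the estimated parameters. Consequently the kernel, compactly supported and of the appropriate order, need only be Lipschitz continuous, no separate moment condition is required, and the bandwidth conditions are weaker.

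*AMS subject classifications:* 62G07; 62G20; 62H12

*Keywords:* Elliptical distributions; Kernel density estimator; Estimated parameters; Uniform strong convergence

## 1. Introduction

The convergence rate of a multivariate kernel density estimator deteriorates as the dimension grows. Elliptical symmetry is a remedy, since it leaves only a function of one variable to be estimated nonparametrically. Kernel estimators using this fact were studied by Stute and Werner [10] and by Cui and He [2], with some of the parameters known. Liebscher [5] introduced a transformation of the data that improves the behaviour near the centre, and he treated all parameters as unknown. Later work concerns star-shaped distributions [7], growing dimension [6], the choice of tuning parameters [9] and sieve estimators [1]. The purpose of this paper is to simplify the proofs of the two theorems of [5].

Let $d\ge2$ and $\mathbb R^+=[0,\infty)$. A parameter $\vartheta=(m,S)$ consists of a vector $m\in\mathbb R^d$ and a symmetric positive definite matrix $S$, and is regarded as a point of $\mathbb R^{d(d+3)/2}$. Given a generator $g:\mathbb R^+\to\mathbb R^+$ with $\int_{\mathbb R^d}g(x^Tx)\,dx=1$, put

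$$
q_\vartheta(x)=(x-m)^TS^{-1}(x-m),\qquad f_\vartheta(x)=\det(S)^{-1/2}g(q_\vartheta(x)). \tag{1.1}
$$

The observations $X_1,X_2,\dots$ are independent with density $f=f_\theta$, where $\theta=(\mu,\Sigma)$ and $g$ are unknown.

The difficulty is that the distances $q_{\hat\theta_n}(X_i)$ all depend on an estimator $\hat\theta_n$. In [5] each kernel term is expanded around the true distance. The linear terms require partial integration and a symmetry argument, and the remainders require a moment of order greater than four. We leave the kernel terms as they are and perturb the density instead. At a nonrandom trial value $\vartheta$, the estimator is an average of independent terms supported on a thin ellipsoidal shell. Under $f_\vartheta$ its bias is that of the estimator with known parameters. Replacing $f_\vartheta$ by $f$ costs only $O(\|\vartheta-\theta\|)$, because the volume of the shell cancels the reciprocal bandwidth. One exponential bound controls the fluctuations for all $\vartheta$ at once, and $\hat\theta_n$ is inserted at the end.

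Handling an estimated quantity through a bound that is uniform in it is an established method. See Härdle, Hall and Ichimura [4] for single-index models, Einmahl and Mason [3] for bandwidths, and van der Vaart and Wellner [12] for the general principle. A grid over the argument and the bandwidth, combined with Bernstein's inequality, already occurs in [5]. For elliptical models, Teng et al. [11] use consistency uniformly in the parameter to analyse a pseudo-likelihood. Ryan and Derumigny [9, Section 6.1] suggest bounding the bias by a change of variables and the Lipschitz continuity of $g$, but they leave this aside because of the Jacobian of the data-dependent substitution. At a nonrandom $\vartheta$ that obstacle is absent. Our contribution is to combine these ideas into a direct proof, for which no result of the cited papers is needed.

Section 2 recalls the estimator. Section 3 states the theorems and checks that they contain those of [5]. Section 4 gives the proofs.

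## 2. Estimators

Let $\psi$ be an increasing bijection of $\mathbb R^+$ with inverse $\Psi$ and with a positive continuous derivative on $(0,\infty)$. Write $s_d=\pi^{d/2}/\Gamma(d/2)$ and

$$
w(z)=\frac{s_d\,z^{d/2-1}}{\psi'(z)},\qquad h(t)=w(\Psi(t))\,g(\Psi(t)).
$$

We shall assume that $w$ has a positive finite limit at zero, which we denote by $w(0)$. Define

$$
Y_\vartheta(x)=\psi(q_\vartheta(x)),\qquad a_\vartheta(x)=\frac{\det(S)^{-1/2}}{w(q_\vartheta(x))},
$$

so that

$$
f_\vartheta(x)=a_\vartheta(x)\,h(Y_\vartheta(x)). \tag{2.1}
$$

The substitution $x=m+S^{1/2}\xi$ and polar coordinates with $z=\|\xi\|^2$ give, for every $\vartheta$ and every integrable function $\phi$ on $\mathbb R^+$,

$$
\int_{\mathbb R^d}\phi(Y_\vartheta(x))\,a_\vartheta(x)\,dx=\int_0^\infty\phi(\psi(z))\,\psi'(z)\,dz=\int_0^\infty\phi(t)\,dt. \tag{2.2}
$$

In particular, $Y_\theta(X_1)$ has density $h$.

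Let $\hat\theta_n=(\hat\mu_n,\hat\Sigma_n)$ be any estimator with

$$
\|\hat\theta_n-\theta\|=O\big(\sqrt{\ln\ln n/n}\,\big)\quad\text{a.s.} \tag{2.3}
$$

For example, if $\Sigma$ is the covariance matrix and fourth moments are finite, the sample mean and sample covariance matrix qualify. For a kernel $K$ put

$$
K_b(y,t)=K\Big(\frac{y-t}{b}\Big)+K\Big(\frac{y+t}{b}\Big)\qquad(y,t\ge0,\ b>0).
$$

With a possibly random bandwidth $B(n)$, the estimator of [5] is

$$
\hat f_n(x)=\frac{a_{\hat\theta_n}(x)}{nB(n)}\sum_{i=1}^nK_{B(n)}\big(Y_{\hat\theta_n}(x),Y_{\hat\theta_n}(X_i)\big). \tag{2.4}
$$

If $\hat\Sigma_n$ is not positive definite, we set $\hat f_n=0$. By (2.3) this almost surely happens only finitely often.

## 3. Asymptotic properties of the density estimator

Throughout, $p\ge2$ is an even integer.

**Condition $\mathscr K(p)$.** The kernel $K$ is Lipschitz continuous on $\mathbb R$ and is zero outside $[-1,1]$. It satisfies $\int K(v)\,dv=1$ and $\int v^jK(v)\,dv=0$ for $j=1,\dots,p-1$.

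**Condition $\mathscr T(p)$.** On $(0,\infty)$, the bijection $\psi$ (equivalently, $\Psi$) has $p+1$ continuous derivatives and a positive first derivative. The function $w$ has a positive finite limit at zero and is Lipschitz continuous near zero.

**Example** (from [5]). For $c>0$ and $\psi(z)=(c^{d/2}+z^{d/2})^{2/d}-c$, we have $w(z)=s_d(c^{d/2}+z^{d/2})^{1-2/d}$. Thus $\mathscr T(p)$ holds for every $p$.

For the bandwidth we require constants $0<C_1\le1\le C_2$ and a nonrandom positive sequence $b(n)$ with

$$
C_1b(n)\le B(n)\le C_2b(n),\qquad b(n)\to0,\qquad nb(n)/\ln n\to\infty. \tag{3.1}
$$

**Theorem 3.1.** *Assume $\mathscr K(p)$, $\mathscr T(p)$, (2.3) and (3.1), and let $g$ have a bounded $p$th derivative on $\mathbb R^+$. If $D\subset\mathbb R^d$ is compact and $\mu\notin D$, then*

$$
\sup_{x\in D}|\hat f_n(x)-f(x)|=O\Big(\sqrt{\frac{\ln n}{nb(n)}}+b(n)^p\Big)\quad\text{a.s.} \tag{3.2}
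$$

*For every compact set $D$, whether or not it contains $\mu$,*

$$
\sup_{x\in D}|\hat f_n(x)-f(x)|=O\Big(\sqrt{\frac{\ln n}{nb(n)}}+b(n)^{2/d}\Big)\quad\text{a.s.} \tag{3.3}
$$

For $b(n)=(\ln n/n)^{1/(2p+1)}$, the bound (3.2) is the univariate rate $(\ln n/n)^{p/(2p+1)}$.

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, let $b(n)=C_3n^{-1/(2p+1)}$ with $C_3>0$, and let*

$$
B(n)/b(n)-1=o_{\mathbb P}(1/\ln n). \tag{3.4}
$$

*If $x\ne\mu$ and $g^{(p)}$ is continuous at $u=q_\theta(x)$, then*

$$
\sqrt{nB(n)}\,\big(\hat f_n(x)-f(x)\big)\xrightarrow{\mathscr D}\mathscr N(\bar\mu,\bar\sigma^2),
$$

*where*

$$
\bar\mu=a_\theta(x)\,C_3^{p+1/2}\,\frac{h^{(p)}(\psi(u))}{p!}\int v^pK(v)\,dv,\qquad
\bar\sigma^2=a_\theta(x)f(x)\int K^2(v)\,dv.
$$

These statements contain Theorems 3.1 and 3.2 of [5]. The hypotheses there imply $\mathscr K(p)$, $\mathscr T(p)$, (2.3) and (3.1). They also include the following requirements, which we do not need:

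- $K$ has a Lipschitz continuous derivative, and $\psi'$ and $\psi''$ are bounded;
- $X_1$ has a finite moment of some order greater than four;
- $b(n)\ln\ln n\to0$ and $b(n)\ge\mathrm{const}\cdot n^{-1/5}$;
- for asymptotic normality, (3.4) holds with the smaller bound $o_{\mathbb P}(\sqrt{\ln\ln n/n})$.

The limit law is the same, since $a_\theta(x)=\det(\Sigma)^{-1/2}s_d^{-1}u^{1-d/2}\psi'(u)$.

In place of $2/d$ in (3.3), [5] has the exponent $\gamma=\min\{\alpha,\alpha+1-\alpha d/2\}$, where $\alpha\in(0,1]$ is assumed to satisfy $\Psi(t)=O(t^\alpha)$ as $t\downarrow0$. Because $0<w(0)<\infty$, the function $\psi(z)$ is of exact order $z^{d/2}$ at zero, so $\Psi(t)$ is of exact order $t^{2/d}$. Hence $\gamma\le\alpha\le2/d$, and (3.3) implies the bound in [5].

## 4. Proofs

The assumptions of Theorem 3.1 are in force throughout. The functions $g$, $w$ and $\psi$ are Lipschitz continuous on bounded intervals. For $\psi$ this follows from $\psi'(z)=s_dz^{d/2-1}/w(z)$ and $d\ge2$.

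Fix a nonempty compact set $D$, and a closed ball $\Theta$ centred at $\theta$ on which $S$ is positive definite. Let $M$ be the maximum of $Y_\vartheta(x)$ over $\Theta\times D$. Choose a closed ball $G\subset\mathbb R^d$ containing the ellipsoids $\{Y_\vartheta\le M+1\}$ for all $\vartheta\in\Theta$. Then $D\subset G$. Since $q_\vartheta(x)$ and $\det(S)^{-1/2}$ are smooth in $(\vartheta,x)$, and $w$ is continuous and positive, we have

$$
C^{-1}\le a_\vartheta(x)\le C,\qquad |Y_\vartheta(x)-Y_{\vartheta'}(x)|+|f_\vartheta(x)-f_{\vartheta'}(x)|\le C\|\vartheta-\vartheta'\| \tag{4.1}
$$

for $x\in G$ and $\vartheta,\vartheta'\in\Theta$. Here and below, $C$ denotes a constant that does not depend on $n$ or on the variables in the inequality.

Let $n$ be so large that $C_2b(n)\le1$. We collect the argument, the bandwidth and the parameter in one index,

$$
\tau=(y,b,\vartheta)\in T_n:=[0,M]\times[C_1b(n),C_2b(n)]\times\Theta,
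$$

and define

$$
k_\tau(x)=K_b(y,Y_\vartheta(x)),\qquad
\beta(y,b)=\int K(v)\,h(|y-bv|)\,dv-h(y).
$$

For a bounded measurable function $\phi$, let $\nu_n(\phi)=\sum_{i=1}^n\big(\phi(X_i)-\int\phi f\,dx\big)$.

**Lemma 4.1.** *For $\tau,\tau'\in T_n$,*

$$
|k_\tau|\le C,\qquad \mathbb P\{k_\tau(X_1)\ne0\}\le Cb(n),\qquad |k_\tau-k_{\tau'}|\le C\|\tau-\tau'\|/b(n), \tag{4.2}
$$

*and*

$$
\Big|\frac1b\int k_\tau f\,dx-h(y)-\beta(y,b)\Big|\le C\|\vartheta-\theta\|. \tag{4.3}
$$

**Proof.** Since $|y-t|\le y+t$ for $y,t\ge0$, the function $k_\tau$ is zero outside the shell $V=\{|Y_\vartheta-y|\le b\}\subset G$. By (2.2), $\int_Va_\vartheta\,dx\le2b$, so $V$ has volume at most $Cb$ by (4.1). As $K$ is bounded and $f$ is bounded on $G$, the first two bounds in (4.2) follow.

For the third bound, note that $K(s/b)=K(s'/b')=0$ unless $|s|\le b$ or $|s'|\le b'$. If, say, $|s|\le b$, then $|s/b-s'/b'|\le(|s-s'|+|b-b'|)/b'$. So in all cases

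$$
|K(s/b)-K(s'/b')|\le C(|s-s'|+|b-b'|)/b(n).
$$

For $x\in G$, apply this to $s=y\mp Y_\vartheta(x)$ and $s'=y'\mp Y_{\vartheta'}(x)$, and use (4.1). Outside $G$, both $k_\tau$ and $k_{\tau'}$ vanish.

Finally, (2.1) and (2.2) give

$$
\int k_\tau f_\vartheta\,dx=\int_0^\infty K_b(y,t)h(t)\,dt=\int_{\mathbb R}K\Big(\frac{y-t}b\Big)h(|t|)\,dt=b\,\big(h(y)+\beta(y,b)\big),
$$

while (4.1) gives

$$
\Big|\int k_\tau(f-f_\vartheta)\,dx\Big|\le C\int_V|f-f_\vartheta|\,dx\le Cb\,\|\vartheta-\theta\|.
$$

This proves (4.3). $\square$

The next lemma is Bernstein's argument on a grid.

**Lemma 4.2.** *For each large $n$, let $\{\phi_\tau:\tau\in T_n'\}$ be a nonrandom family of measurable functions indexed by a set $T_n'\subset T_n$. Suppose that, with a constant $L$ independent of $n$,*

$$
|\phi_\tau|\le L,\qquad \mathbb P\{\phi_\tau(X_1)\ne0\}\le Lb(n),\qquad |\phi_\tau-\phi_{\tau'}|\le Ln\|\tau-\tau'\|.
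$$

*Then $\sup_{\tau\in T_n'}|\nu_n(\phi_\tau)|=O\big(\sqrt{nb(n)\ln n}\,\big)$ a.s.*

**Proof.** Let $\lambda=\sqrt{\ln n/(nb(n))}$. By (3.1), $2L\lambda\le1$ for large $n$. The summands of $\nu_n(\phi_\tau)$ are independent, centred and bounded by $2L$, and have variance at most $L^3b(n)$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ therefore yields

$$
\mathbb E\exp(\pm\lambda\nu_n(\phi_\tau))\le\big(1+\lambda^2L^3b(n)\big)^n\le n^{L^3}.
$$

By Markov's inequality, for every $A>0$,

$$
\mathbb P\big\{|\nu_n(\phi_\tau)|>A\sqrt{nb(n)\ln n}\,\big\}\le2n^{L^3-A}.
$$

The sets $T_n$ lie in a fixed bounded subset of $\mathbb R^r$, where $r=2+d(d+3)/2$. Hence $T_n'$ contains a set of $O(n^{2r})$ grid points such that each $\tau\in T_n'$ is within $n^{-2}$ of one of them. Moving $\tau$ to that point changes $\nu_n(\phi_\tau)$ by at most $2L$. For $A=L^3+2r+2$, the probabilities above sum to $O(n^{-2})$ over the grid. The Borel–Cantelli lemma completes the proof. $\square$

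It remains to bound the deterministic univariate bias.

**Lemma 4.3.**

(a) *For $y\in[0,M]$ and $b\le1$, we have $|\beta(y,b)|\le Cb^{2/d}$.*

(b) *Given $\delta>0$, we have $|\beta(y,b)|\le C_\delta b^p$ for $y\in[\delta,M]$ and $b\le\delta/2$.*

(c) *If $y_0>0$ and $g^{(p)}$ is continuous at $\Psi(y_0)$, then*

$$
b^{-p}\beta(y,b)\to\frac{h^{(p)}(y_0)}{p!}\int v^pK(v)\,dv\qquad\text{as }(y,b)\to(y_0,0).
$$

**Proof.** On $(0,\Psi(M+1)]$ we have $\psi'(z)\ge cz^{d/2-1}$ for some $c>0$. Thus, for $0\le z<z'\le\Psi(M+1)$,

$$
\psi(z')-\psi(z)\ge c\int_z^{z'}(s-z)^{d/2-1}\,ds=\frac{2c}d\,(z'-z)^{d/2}.
$$

So $\Psi$, and with it $h=(wg)\circ\Psi$, is Hölder continuous with exponent $2/d$ on $[0,M+1]$. Since $\int K=1$ and $\big||y-bv|-y\big|\le b$ for $|v|\le1$, part (a) follows.

On $(0,\infty)$, the functions $w$ and $\Psi$ have $p$ continuous derivatives. Hence $h^{(p)}$ exists there and is bounded on compact subintervals. Under the assumption of (c), it is continuous at $y_0$. For $b<y$, Taylor's formula and $\mathscr K(p)$ give

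$$
\beta(y,b)=\frac{b^p}{p!}\int_{-1}^1v^pK(v)\,h^{(p)}(\eta_v)\,dv\qquad\text{with }|\eta_v-y|\le b.
$$

This implies (b) and (c). $\square$

**Proof of Theorem 3.1.** For $x\in D$, put $\hat y=Y_{\hat\theta_n}(x)$ and $\hat\tau=(\hat y,B(n),\hat\theta_n)$. Almost surely, $\hat\theta_n\in\Theta$ for all large $n$, and then $\hat\tau\in T_n$ for every $x\in D$. By (2.4) and (2.1),

$$
\hat f_n(x)-f_{\hat\theta_n}(x)=a_{\hat\theta_n}(x)\Big(\frac1{nB(n)}\sum_{i=1}^nk_{\hat\tau}(X_i)-h(\hat y)\Big).
$$

The bounds (4.1) and (4.3) are deterministic and hold for all indices, so they apply at $\hat\tau$. They give

$$
\hat f_n(x)-f(x)=a_{\hat\theta_n}(x)\Big(\frac{\nu_n(k_{\hat\tau})}{nB(n)}+\beta(\hat y,B(n))\Big)+R_n(x),\qquad |R_n(x)|\le C\|\hat\theta_n-\theta\|. \tag{4.4}
$$

The factor $a_{\hat\theta_n}(x)$ is bounded by (4.1). By (4.2), Lemma 4.2 applies to $\{k_\tau:\tau\in T_n\}$. Together with (2.3), it shows that $\nu_n(k_{\hat\tau})/(nB(n))$ and $R_n(x)$ are almost surely $O(\sqrt{\ln n/(nb(n))})$, uniformly on $D$. Lemma 4.3(a) now gives (3.3).

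If $\mu\notin D$, then $\delta:=\frac12\min_DY_\theta>0$. By (4.1) and (2.3), almost surely $\hat y\ge\delta$ throughout $D$ for all large $n$. Lemma 4.3(b) then gives (3.2). $\square$

**Proof of Theorem 3.2.** Take $D=\{x\}$, and put $y_0=\psi(u)>0$ and $\tau_n=(y_0,b(n),\theta)$. Consider the family

$$
\phi_\tau=(k_\tau-k_{\tau_n})\ln n,\qquad \tau\in T_n':=\{\tau\in T_n:\|\tau-\tau_n\|\le b(n)/\ln n\}.
$$

By (4.2) and (3.1), it satisfies the hypotheses of Lemma 4.2. Hence

$$
\sup_{\tau\in T_n'}|\nu_n(k_\tau)-\nu_n(k_{\tau_n})|=O\big(\sqrt{nb(n)/\ln n}\,\big)\quad\text{a.s.}
$$

By (4.1), (2.3) and (3.4), we have $\hat\tau\in T_n'$ with probability tending to one. Therefore

$$
\nu_n(k_{\hat\tau})=\nu_n(k_{\tau_n})+o_{\mathbb P}\big(\sqrt{nb(n)}\,\big). \tag{4.5}
$$

The sum $\nu_n(k_{\tau_n})$ is handled as in Parzen [8]. For $b(n)<y_0$, the variables $k_{\tau_n}(X_i)=K((y_0-Y_\theta(X_i))/b(n))$ are independent and uniformly bounded. Since $Y_\theta(X_i)$ has the continuous density $h$, they have mean $O(b(n))$ and second moment $b(n)\big(h(y_0)\int K^2+o(1)\big)$. As $nb(n)\to\infty$, Lindeberg's theorem (or Chebyshev's inequality, if $h(y_0)=0$) gives

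$$
\frac{\nu_n(k_{\tau_n})}{\sqrt{nb(n)}}\xrightarrow{\mathscr D}\mathscr N\Big(0,\;h(y_0)\int K^2(v)\,dv\Big). \tag{4.6}
$$

Now multiply (4.4) by $\sqrt{nB(n)}$. The remainder becomes $O(\sqrt{b(n)\ln\ln n})=o(1)$ a.s. In probability, $B(n)/b(n)\to1$, $a_{\hat\theta_n}(x)\to a_\theta(x)$ and $\hat y\to y_0$. By Lemma 4.3(c),

$$
\sqrt{nB(n)}\,\beta(\hat y,B(n))\xrightarrow{\mathbb P}C_3^{p+1/2}\,\frac{h^{(p)}(y_0)}{p!}\int v^pK(v)\,dv.
$$

The theorem follows from (4.5), (4.6), Slutsky's lemma and the identity $a_\theta(x)h(y_0)=f(x)$. $\square$
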